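# When Is Anchoring Optimal? Minimax Limits of Average Consensus in Large Networks with Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—Anchoring each agent to its initial value yields exact average consensus over noisy links, but convergence is slow. We ask whether any protocol has a better guarantee in large networks. Agents communicate only through their states, but may use nonlinear rules, unlimited memory, shared randomness and full knowledge of the network. Errors are taken in the worst case over initial values in $[-R,R]$ and over martingale difference disturbances whose aggregate conditional second moment, averaged over agents, is at most $\sigma^2$. With suitable stepsizes, anchoring guarantees mean-square error $(\sqrt2+o(1))\sigma R/(\gamma\sqrt t)$ on all networks with spectral gap at least $\gamma\in(0,1]$. We prove that no size-independent guarantee has a better rate or a smaller constant. We also show that the degree decides whether this rate is necessary. On a family of equally weighted regular graphs with unbounded size and a uniform spectral gap, the optimal cumulative squared error over $T$ iterations has order $\sqrt T$ if the degrees are unbounded. If they are bounded, it has order $T^{1/3}$, up to logarithms.

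## I. INTRODUCTION

Sensor fusion and cooperative control often require $N$ agents to agree on the average $x^*$ of their initial states without a coordinator. Over a noisy link, agent $i$ observes the state of a neighbor $j$ as

$$y_{ij}[t]=x_j[t]+\epsilon_{ij}[t]. \tag{1}$$

The classical linear iteration then lets the network average wander [2]. Decaying stepsizes restore agreement, but on a random value [3], [4].

One remedy is to feed the initial states back into the iteration [5], [6]. Deng, Chen and Larsson [1] interpret this as decentralized gradient descent (DGD) with two stepsizes [7], and study

$$\mathbf x[t+1]=\big((1-\eta[t])\mathbf I-\alpha[t]\mathbf L\big)\mathbf x[t]+\eta[t]\mathbf x[0]+\alpha[t]\mathbf e[t+1]. \tag{2}$$

Here $\mathbf L=\mathbf I-\mathbf W$, where $\mathbf W$ is the mixing matrix, and $e_i[t+1]=\sum_{j\ne i}w_{ij}\epsilon_{ij}[t]$. They call (2) *anchor-based average consensus* (AAC), and the case $\eta[t]=0$ *primal average consensus* (PAC). They prove that AAC converges almost surely to the exact average, and observe that the anchor slows convergence.

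The known mean-square guarantees for DGD with communication noise are of order $t^{-1/2}$, or approach that order [8], [9]. They leave open whether a different kind of protocol could avoid the slowdown. Since AAC uses neither identifiers nor the value of $N$, we compare it with all protocols whose guarantees do not deteriorate as the network grows. Under the disturbance model of [1], we obtain three results.

- **Exact optimality.** AAC with $\eta[t]\sim1/(2t)$ and a suitable $\alpha[t]\propto t^{-3/4}$ is asymptotically minimax, constant included, over networks with spectral gap at least $\gamma\le1$. It remains so on dense Erdős–Rényi graphs, the family simulated in [1].
- **The role of the anchor.** On these networks, PAC is asymptotically minimax for the cumulative error when the horizon is known. Not knowing the horizon costs exactly a factor $\sqrt2$, and AAC pays no more.
- **The role of the degree.** On large networks with a uniform gap and nonnegative link weights bounded away from zero, hence bounded degree, the optimal cumulative error has order $T^{1/3}$ up to logarithms.

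The lower bounds concern networks that are large relative to the horizon. Their disturbances are correlated across agents and, except in Theorem 2(c), heavy-tailed and adapted to the protocol, as [1] allows.

Earlier converses for noisy averaging bound the running time through the network diameter [10] or the link capacities [11]. Uncoded transmission is known to be optimal, exactly or up to logarithms, in some estimation problems with a fusion center and a prescribed power [12], [13]. In our problem the agents interact, and their signals are limited only by the error they cause. We know of no earlier $t^{-1/2}$ lower bound that covers nonlinear consensus protocols.

The proofs borrow several ideas. The van Trees inequality [14] has been used to trade cost against information in adaptive control [15]. Rare large values can hide a shift under a variance constraint [16]. Comparisons that change one agent at a time appear in [17], and splicing two executions is classical in distributed computing [18].

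## II. PRELIMINARIES ON PROTOCOLS AND WORST-CASE ERRORS

### A. Networks and Disturbances

Let $N\ge2$, $\mathbf J=\mathbf 1\mathbf 1^\top/N$ and $\mathbf P=\mathbf I-\mathbf J$. Write $\mathbf a=\mathbf x[0]$, $m[t]=\mathbf 1^\top\mathbf x[t]/N$ and $\mathbf d[t]=\mathbf P\mathbf x[t]$.

**Assumption 1.** The matrix $\mathbf W$ is symmetric, vanishes between non-neighbors, and satisfies $\mathbf W\mathbf 1=\mathbf 1$. The spectral radius of $\mathbf W-\mathbf J$ is less than one.

The *gap* $\gamma(\mathbf W)$ is the smallest nonzero eigenvalue of $\mathbf L$. Let $\mathbf A$ be $\mathbf W$ with its diagonal set to zero. Define the *gain* and the *effective degree* by

$$\mu(\mathbf W)=\|\mathbf A\|_2,\qquad D(\mathbf W)=\frac{\mu(\mathbf W)^2}{\max_j\sum_iA_{ij}^2}.$$

Always $D(\mathbf W)\le N$. On a $k$-regular graph with equal link weights, $D(\mathbf W)=k$.

**Assumption 2.** There is a filtration $\{\mathcal F_t\}$ such that $\mathbf a$ and the protocol's random seed are $\mathcal F_0$-measurable, each $\epsilon_{ij}[t]$ is $\mathcal F_{t+1}$-measurable, and

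$$\mathbb E[\epsilon_{ij}[t]\mid\mathcal F_t]=0,\qquad \mathbb E\big[\|\mathbf e[t+1]\|^2\mid\mathcal F_t\big]\le N\sigma^2 .$$

We call such disturbances *admissible*. This is the model of [1], with the bound written as $N\sigma^2$ and zero mean required on every link. Both assumptions hold throughout, and $\sigma,R>0$ are fixed.

### B. Protocols and Errors

**Definition 1.** A *protocol* sets $x_i[0]=a_i$. For $t\ge1$, it sets $x_i[t]$ to a measurable function of $a_i$, the earlier observations (1) of agent $i$, and a shared seed $\omega$ independent of $\mathbf a$. The function may depend on $i,t,\mathbf W,\sigma,R$. The protocol is *aggregate* if it uses the observations only through the sums $\sum_{j\ne i}w_{ij}y_{ij}[t]$.

AAC and PAC are aggregate protocols. As in [1], the state is both the estimate and the transmitted signal. Methods that exchange additional variables lie outside this model.

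**Definition 2.** Let $\psi[t]^2=\|\mathbf x[t]-x^*\mathbf 1\|^2/N$. The *worst-case error* and the *worst-case cumulative error* are

$$\mathsf M[t]=\sup\mathbb E\,\psi[t]^2,\qquad \mathsf C[T]=\sup\mathbb E\sum_{t<T}\psi[t]^2,$$

with suprema over $\mathbf a\in[-R,R]^N$ and admissible disturbances.

Conditioning on $\mathbf a$ preserves admissibility, so lower bounds may be proved with a random $\mathbf a$. By scaling, we take $R=1$ in the proofs of Sections IV and V.

## III. SIZE-INDEPENDENT GUARANTEES FOR AAC AND PAC

**Theorem 1. [Guarantees for AAC and PAC]** Let $\gamma(\mathbf W)\ge\gamma>0$.

(a) Run AAC with

$$\eta[t]=\frac1{2(t+t_0)},\qquad \alpha[t]=\frac{\kappa}{(t+t_0)^{3/4}},\qquad \kappa^2=\frac{R}{2\sqrt2\,\gamma\sigma}, \tag{3}$$

where $t_0$ is the least positive integer giving $\eta[0]+2\alpha[0]\le1$. Then $\mathsf M[t]\le B[t]$ for a finite sequence $B$ that depends only on $\sigma,R,\gamma$ and satisfies

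$$\sqrt t\,B[t]\to\sqrt2\,\sigma R/\gamma .$$

Hence $\mathsf C[T]\le(2\sqrt2+o(1))\sigma R\sqrt T/\gamma$, uniformly in $\mathbf W$.

(b) Given $T$, run PAC with $\alpha[t]=1/(\gamma(t+h+1))$ and $h=2/\gamma+\sigma\sqrt T/(\gamma R)$. Then

$$\mathsf C[T]\le2\sigma R\sqrt T/\gamma+R^2(1+2/\gamma).$$

*Proof.* In both cases $\eta[t]+2\alpha[t]\le1$. The matrix multiplying $\mathbf x[t]$ in (2) therefore has norm $1-\eta[t]$, and norm at most $1-\eta[t]-\gamma\alpha[t]$ on $\mathbf 1^\perp$. Split $\mathbf x[t]$ into the noise-free trajectory, which preserves the average, and the response to the disturbances. Orthogonality of martingale differences gives

$$\mathbb E[\psi[t]^2\mid\mathcal F_0]\le\rho_t^2\,\|\mathbf P\mathbf a\|^2/N+V_t, \tag{4}$$

where $\rho_0=1$, $V_0=0$, and

$$\rho_{t+1}=(1-\eta[t]-\gamma\alpha[t])\rho_t+\eta[t],\qquad V_{t+1}=(1-\eta[t])^2V_t+\sigma^2\alpha[t]^2 .$$

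For (a), put $B[t]=R^2\rho_t^2+V_t$. A recursion $v_{t+1}=(1-b_t)v_t+f_t$ with $0<b_t\to0$, $\sum b_t=\infty$ and $f_t/b_t\to c$ has limit $c$. We apply this twice.

- For $v_t=(t+t_0)^{1/2}V_t$, we have $b_t\sim1/(2t)$ and $f_t\sim\sigma^2\kappa^2/t$.
- For $v_t=(t+t_0)^{1/4}\rho_t$, we have $b_t\sim\gamma\kappa t^{-3/4}$ and $f_t\sim t^{-3/4}/2$.

Thus $\sqrt t\,B[t]\to2\sigma^2\kappa^2+R^2/(4\gamma^2\kappa^2)=\sqrt2\sigma R/\gamma$.

For (b), any $h\ge2/\gamma$ gives $\rho_t=h/(t+h)$ and $V_t\le\sigma^2/(\gamma^2h)$. Hence

$$\mathbb E\Big[\sum_{t<T}\psi[t]^2\,\Big|\,\mathcal F_0\Big]\le(1+h)\frac{\|\mathbf P\mathbf a\|^2}N+\frac{\sigma^2T}{\gamma^2h}. \tag{5}$$

Substituting $h$ proves the claim. ∎

*Remark 1.* The stepsizes (3) meet the summability conditions of [1], so convergence is also almost sure. If all agents see the same aggregate noise of variance $\sigma^2$, then $\mathbb E(m[t]-x^*)^2=V_t$. This algorithm therefore has $\mathsf C[T]$ of order $\sqrt T$ on every network.

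## IV. LARGE DEGREE: NO PROTOCOL IMPROVES ON ANCHORING

**Theorem 2. [Converse for all protocols]** Let $D(\mathbf W_n)\to\infty$ and $\limsup_n\mu(\mathbf W_n)\le\mu$, where $\mu>0$. Run an arbitrary protocol on each $\mathbf W_n$, with errors $\mathsf M_n$ and $\mathsf C_n$.

(a) We have

$$\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \frac{\mathsf C_n[T]}{\sqrt T}\ge\frac{2\sqrt2\,\sigma R}{\mu}.$$

In particular, if $\mathsf M_n[t]\le B[t]<\infty$ for all $n$ and $t$, then $\limsup_t\sqrt t\,B[t]\ge\sqrt2\,\sigma R/\mu$.

(b) If $T_n\to\infty$ and $T_n=o(D(\mathbf W_n)^2)$, then $\liminf_n\mathsf C_n[T_n]/\sqrt{T_n}\ge2\sigma R/\mu$.

(c) Suppose that $\mathbf W_n=(1-\gamma)\mathbf I+\gamma\mathbf J$ has size $N_n\to\infty$, that $0<\gamma\le1$, and that the protocols are aggregate. Then (a) and (b) hold with $\mu=\gamma$ even for the single disturbance $\mathbf e[t+1]=\xi_t\mathbf 1$, where the $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$. In (b), it then suffices that $T_n=o(N_n^4)$.

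The matrices in (c) have gap $\gamma$, gain $\gamma(1-1/N)$ and effective degree $N-1$. Thus, for $\gamma\le1$, the leading constants of Theorem 1 are optimal over the class of networks with gap at least $\gamma$.

The proof shows that agents learn the average only while they disagree, and that AAC extracts all the information this disagreement supplies.

### A. Masking a Predictable Perturbation

We first show that an admissible disturbance can imitate a biased one for a while.

**Lemma 1. [Masking]** Let $0<\delta\le1$. Consider a fictitious run of a protocol with link disturbances $\nu_{ij}[t]+v_{ij}[t]$. Suppose that, for a filtration $\{\mathcal H_t\}$:

- $\nu$ satisfies Assumption 2 with bound $(1-\delta)N\sigma^2$;
- $v[t]$ and a scalar $X_t\ge\sum_i\big(\sum_{j\ne i}w_{ij}v_{ij}[t]\big)^2$ are $\mathcal H_t$-measurable;
- $X_t>0$ unless $v[t]=0$.

Then there is a run with an admissible disturbance such that, given $\mathcal H_\infty$, the two runs have different states at some time up to $t$ with probability at most $\sum_{\tau<t}X_\tau/(\delta N\sigma^2)$.

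*Proof.* Let $U_t$ be i.i.d. uniform on $[0,1]$, independent of $\mathcal H_\infty$. Put $q_t=X_t/(X_t+\delta N\sigma^2)$ and $\chi_t=1\{U_t<q_t\}$. Up to and including the first time that $\chi_t=1$, use

$$\epsilon_{ij}[t]=\nu_{ij}[t]+(1-\chi_t/q_t)v_{ij}[t],$$

omitting the last term if $q_t=0$. Afterwards use zero.

Let $\mathcal F_t$ be generated by $\mathcal H_t$ and $U_0,\dots,U_{t-1}$. The last term is conditionally centered and uncorrelated with $\nu[t]$. It adds at most $(1/q_t-1)X_t=\delta N\sigma^2$ to the aggregate second moment, so $\epsilon$ is admissible. The runs agree while $\chi_t=0$, and a union bound finishes the proof. ∎

### B. What Does Information Cost?

**Lemma 2. [Error and information]** Let $0<\delta\le1/10$ and $D=D(\mathbf W)\ge1/\delta$. For every protocol there are a random $\mathbf a\in\{-R,R\}^N$, an admissible disturbance, and a nondecreasing sequence $\{u_t\}$ such that, for all $t$,

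$$\mathbb E\,\psi[t]^2\ge(1-4\delta)\Big[\frac{R^2}{u_t}+s^2(u_{t+1}-u_t)\Big]-\varepsilon. \tag{6}$$

Here $s=\sigma/\mu(\mathbf W)$, $u_0=\pi^2/\delta^2$ and $\varepsilon=18R^2/(\delta^3D)$.

*Proof.* Write $\mu=\mu(\mathbf W)$. Draw $\theta$ with density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$. Given $\theta$, let the $a_j\in\{-1,1\}$ be independent with mean $\theta$. Since $a_j$ takes two values, every protocol has the form

$$x_j[t]=c_j[t]+g_j[t]a_j,$$

where $c_j[t]$ and $g_j[t]$ are determined by $\omega$ and the earlier observations of agent $j$.

*Step 1: a fictitious run.* Let the $\xi_t$ be independent standard Gaussians, and set

$$p_t=\frac{\|\mathbf g[t]\|^2}{(1-\delta)Ns^2},\qquad z_t=\sqrt{p_t}\,\theta+\xi_t,\qquad y_{ij}[t]=c_j[t]+\frac{g_j[t]z_t}{\sqrt{p_t}}.$$

If $p_t=0$, set $y_{ij}[t]=c_j[t]$. By induction, $\mathbf c[t]$, $\mathbf g[t]$ and $p_t$ are functions of $\omega,z_0,\dots,z_{t-1}$. Given $\mathcal G=\sigma(\theta,\omega,\xi_0,\xi_1,\dots)$, the $a_j$ are still independent with mean $\theta$.

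This run has $\nu_{ij}=g_j\xi_t/\sqrt{p_t}$ and $v_{ij}=g_j(\theta-a_j)$. The aggregate second moment of $\nu$ is $\|\mathbf A\mathbf g\|^2/p_t\le(1-\delta)N\sigma^2$. Apply Lemma 1 with $\mathcal H_t=\sigma(\theta,\mathbf a,\omega,\xi_0,\dots,\xi_{t-1})$ and

$$X_t=\sum_i\Big(\sum_jA_{ij}g_j(\theta-a_j)\Big)^2+\frac{\mu^2\|\mathbf g\|^2}D .$$

Independence gives $\mathbb E[X_t\mid\mathcal G]\le2\mu^2\|\mathbf g\|^2/D\le2N\sigma^2p_t/D$.

Put $P_t=\sum_{\tau<t}p_\tau$ and $H=\delta^3D/18$. Let $E_t$ be the event that the runs have separated by time $t$. On $\{P_t\le H\}$,

$$\mathbb P(E_t\mid\mathcal G)\le\frac{2P_t}{\delta D}\le\frac{\delta^2}9. \tag{7}$$

*Step 2: the error of the real run.* The fictitious error of agent $j$ is $\ell_j=c_j+g_ja_j-x^*$, which is affine in $\mathbf a$ given $\mathcal G$. Each $a_j-\theta$ has kurtosis $(1+3\theta^2)/(1-\theta^2)\le3$, so every linear combination of them has kurtosis at most $3$. Adding the constant term by Minkowski's inequality gives

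$$\mathbb E[\ell_j^4\mid\mathcal G]^{1/2}\le(1+\sqrt3)\,\mathbb E[\ell_j^2\mid\mathcal G].$$

By (7) and Cauchy–Schwarz, on $\{P_t\le H\}$,

$$\mathbb E[\ell_j^21_{E_t}\mid\mathcal G]\le\delta\,\mathbb E[\ell_j^2\mid\mathcal G]. \tag{8}$$

Next,

$$\mathbb E[\ell_j^2\mid\mathcal G]=(c_j+g_j\theta-\theta)^2+(1-\theta^2)\Big(g_j^2-\frac{2g_j}N+\frac1N\Big).$$

The last parenthesis is at least $(1-1/N)g_j^2\ge(1-\delta)g_j^2$. Also,

$$(c_j-\theta+g_j\theta)^2\ge(1-\delta)(c_j-\theta)^2-(\delta^{-1}-1)\theta^2g_j^2 .$$

Since $|\theta|\le\delta$, these give $\mathbb E[\ell_j^2\mid\mathcal G]\ge(1-2\delta)\big[(c_j-\theta)^2+g_j^2\big]$. Average over $j$, write $\bar c[t]$ for the mean of $\mathbf c[t]$, and use (8). The real run satisfies

$$\mathbb E\,\psi[t]^2\ge(1-4\delta)\,\mathbb E\Big[\big((\bar c[t]-\theta)^2+s^2p_t\big)1\{P_t\le H\}\Big]. \tag{9}$$

*Step 3: the information bound.* Cap the information by setting

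$$\tilde p_\tau=\min\{p_\tau,(H-P_\tau)_+\},\qquad \tilde z_\tau=\sqrt{\tilde p_\tau}\,\theta+\xi_\tau .$$

The sequences $z$ and $\tilde z$ agree until the cap is exceeded, and $\tilde p$ vanishes afterwards. Hence $\tilde p_\tau$ is a function of $\omega$ and the earlier $\tilde z$. The data $(\omega,\tilde z_0,\dots,\tilde z_{t-1})$ have a likelihood smooth in $\theta$, with score $\sum_{\tau<t}\sqrt{\tilde p_\tau}\,\xi_\tau$. Their Fisher information is therefore $\mathbb E[\min\{P_t,H\}\mid\theta]$.

The van Trees inequality [14] states that every estimator has Bayes mean-square error at least the reciprocal of the prior information plus the mean Fisher information. Here this is $1/u_t$, where

$$u_t=\pi^2/\delta^2+\mathbb E\min\{P_t,H\}.$$

Use the estimator $\bar c[t]$ if $P_t\le H$, and $H^{-1}\sum_{\tau<t}\sqrt{\tilde p_\tau}\,\tilde z_\tau$ otherwise. In the second case the error is $H^{-1}\sum_{\tau<t}\sqrt{\tilde p_\tau}\,\xi_\tau$, whose unconditional second moment is at most $1/H$. Thus

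$$\mathbb E\big[(\bar c[t]-\theta)^21\{P_t\le H\}\big]\ge1/u_t-1/H .$$

Finally, $u_{t+1}-u_t=\mathbb E\tilde p_t\le\mathbb E[p_t1\{P_t\le H\}]$. Substituting both bounds into (9) proves (6). ∎

### C. Gaussian Noise Suffices on Complete Networks

**Lemma 3. [Gaussian version]** In the setting of Theorem 2(c), let $0<\delta\le1/10$ and $N\ge1/\delta$. There is a random $\mathbf a\in\{-R,R\}^N$ for which (6) holds, as long as the errors have finite second moments, with $s=\sigma/\gamma$, $u_0=11/\delta^2$ and $\varepsilon=2R^2/N^2$.

*Proof.* Agent $i$ receives $\gamma(m[t]-x_i[t]/N)+\xi_t$. Its state is therefore a function of $a_i$, $\omega$ and the earlier values of $z_\tau=m[\tau]+\xi_\tau/\gamma$.

Let $k_0+1,\dots,k_0+\ell-1$ be the integers $k$ with $|2k/N-1|\le\delta$. Then $\ell\ge\delta N$. Give these integers the probabilities $\lambda_k=(2/\ell)\sin^2(\pi(k-k_0)/\ell)$, and put $\lambda_k=0$ elsewhere. Draw $k$, and choose $\mathbf a$ uniformly among sign vectors with $k$ positive entries.

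Put $\Gamma_t=\mathbb E\|\mathbf d[t]\|^2/N$ and

$$u_t=11/\delta^2+(1-\delta)^{-3}s^{-2}\sum_{\tau<t}\Gamma_\tau .$$

Fix $t$. Let $\hat m$ be $m[t]$ plus an independent centered Gaussian of variance $\delta\Gamma_t+N^{-2}$. Let $\mathsf P_{\mathbf a}$ be the law of $Z=(\omega,z_0,\dots,z_{t-1},\hat m)$.

Define $\mathsf Q_{\mathbf a,i}$ in the same way, with $m[\tau]$ replaced throughout by the mean of the states other than $x_i[\tau]$. This law does not depend on $a_i$. The two means differ by $d_i[\tau]/(N-1)$, so the chain rule for relative entropy gives

$$\frac1N\sum_i\mathbb E\,\mathrm{KL}(\mathsf P_{\mathbf a}\|\mathsf Q_{\mathbf a,i})\le\frac G{2(N-1)^2},\qquad G=\frac1\delta+\frac1{s^2}\sum_{\tau<t}\Gamma_\tau .$$

Let $\mathsf P_k$ be the law of $Z$ given $k$. Let $\mathsf Q_k$ be the average of $\mathsf Q_{\mathbf a,i}$ over pairs $(\mathbf a,i)$ with $k$ positive entries and $a_i=-1$. It is also the average over pairs with $k+1$ positive entries and $a_i=1$. Convexity and $\min\{k,N-k\}\ge(1-\delta)N/2$ yield

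$$\sum_k\lambda_k\big[\mathrm{KL}(\mathsf P_k\|\mathsf Q_k)+\mathrm{KL}(\mathsf P_k\|\mathsf Q_{k-1})\big]\le\frac G{(1-\delta)(N-1)^2}. \tag{10}$$

Let $f_k$ be the density of $\lambda_k\mathsf P_k$ with respect to the law of $Z$, and define

$$\mathcal I_k=\int\frac{2(f_{k+1}-f_k)^2}{f_k+f_{k+1}}.$$

Condition on the count being $k$ or $k+1$. Let $\hat\pi$ be the posterior probability of $k+1$, and let $I_k$ be the mutual information between the count and $Z$. Then $\mathcal I_k=2(\lambda_k+\lambda_{k+1})\mathbb E(2\hat\pi-1)^2$. Pinsker's inequality gives $2\operatorname{Var}(\hat\pi)\le I_k$, and

$$(\lambda_k+\lambda_{k+1})I_k\le\lambda_k\mathrm{KL}(\mathsf P_k\|\mathsf Q_k)+\lambda_{k+1}\mathrm{KL}(\mathsf P_{k+1}\|\mathsf Q_k).$$

We also have $\sum_k(\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k})^2=2-2\cos(\pi/\ell)\le\pi^2/\ell^2$. With (10), this gives

$$\sum_k\mathcal I_k\le4\sum_k\big(\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\big)^2+\frac{4G}{(1-\delta)(N-1)^2}\le\frac{4u_t}{N^2}.$$

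Summation by parts shows that

$$\frac2N=\int\sum_k(f_k-f_{k+1})\Big(\frac{2k+1}N-1-\hat m\Big).$$

By Cauchy–Schwarz, $4/N^2\le\big(\sum_k\mathcal I_k\big)\big(\mathbb E(\hat m-x^*)^2+N^{-2}\big)$. Therefore

$$\mathbb E(m[t]-x^*)^2+\delta\Gamma_t+2/N^2\ge1/u_t .$$

Add $(1-\delta)\Gamma_t=(1-\delta)^4s^2(u_{t+1}-u_t)$ to both sides. Since $\mathbb E\psi[t]^2=\mathbb E(m[t]-x^*)^2+\Gamma_t$, we obtain (6). ∎

### D. Proof of Theorem 2

Summing (6) gives

$$\mathsf C[T]\ge(1-4\delta)\Big[R^2\sum_{t<T}\frac1{u_t}+s^2(u_T-u_0)\Big]-\varepsilon T. \tag{11}$$

This remains true if $s$ is decreased. For large $n$ we may thus use $s=\sigma/\mu'$, for any fixed $\mu'>\mu$.

Since $u_t\le u_T$, the bracket is at least $2sR\sqrt T-s^2u_0$. Under the hypothesis of (b), $\varepsilon T_n=o(\sqrt{T_n})$. Letting $\delta\downarrow0$ and $\mu'\downarrow\mu$ proves (b).

For (a), suppose that the left-hand side is a finite number $C$. By monotonicity in $T$, each $\overline{\mathsf C}[T]=\limsup_n\mathsf C_n[T]$ is finite. For fixed $T$, (11) then bounds $u_T$ for all large $n$. A diagonal subsequence gives a limiting sequence $\{u_t\}$ that satisfies (11) with $\overline{\mathsf C}$ in place of $\mathsf C$ and $\varepsilon=0$.

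Put $\Lambda=\limsup_Tu_T/\sqrt T$, which is finite. Then $\liminf_TT^{-1/2}\sum_{t<T}1/u_t\ge2/\Lambda$, so $\Lambda>0$ and

$$C\ge(1-4\delta)\big(2R^2/\Lambda+s^2\Lambda\big)\ge(1-4\delta)\,2\sqrt2\,sR .$$

Again let $\delta\downarrow0$ and $\mu'\downarrow\mu$. The claim about $B$ follows from $\mathsf C_n[T]\le\sum_{t<T}B[t]$.

Part (c) follows in the same way from Lemma 3. ∎

## V. BOUNDED DEGREE: A CUBE-ROOT LAW

The large-degree hypothesis cannot be dropped. When individual links are strong, agents can exchange digits, and the optimal exponent changes.

**Theorem 3. [Cube-root law]**

(a) For every $\mathbf W$, every protocol, and $1\le T\le N^3$,

$$\mathsf C[T]\ge\min\Big\{\frac{\sigma^2}{140\,\mu(\mathbf W)^2},\frac{R^2}{27}\Big\}\,T^{1/3}.$$

(b) Suppose that $\mathbf W$ has nonnegative entries, gap at least $\gamma$, and weight at least $w>0$ on every link. There is an aggregate protocol, independent of $T$, such that

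$$\mathsf C[T]\le c\,T^{1/3}\log^3T\qquad\text{for all }T\ge2,$$

where $c$ depends only on $\sigma,R,\gamma,w$.

### A. Splicing Two Runs

We prove (a). Write $\mathsf C=\mathsf C[T]$, assumed finite, and $\mu=\mu(\mathbf W)$. Let $\mathbf b$ have $\lfloor N/2\rfloor$ entries of each sign $\pm1$, and one zero entry if $N$ is odd. Let $\mathbf x^\pm[t]$ be the noise-free runs from $\pm\mathbf b$, with the same seed. Both initial vectors have average zero, so

$$\mathbb E\sum_{t<T}\|\mathbf x^\pm[t]\|^2\le N\mathsf C. \tag{12}$$

Choose a uniformly random subset $S$ of $\{i:b_i=-1\}$ with $\lceil NT^{-1/3}/3\rceil$ elements. Its density $\phi=|S|/N$ lies in $[\tfrac13T^{-1/3},\tfrac43T^{-1/3}]$, and each agent belongs to $S$ with probability at most $3\phi$. Let $a_i=-b_i$ on $S$ and $a_i=b_i$ elsewhere. Then $x^*=2\phi$.

In a fictitious run, show the agents in $S$ the observations of the minus run, and all other agents those of the plus run. By induction, each state $\tilde x_i[t]$ equals $x_i^-[t]$ on $S$ and $x_i^+[t]$ elsewhere.

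Put $\boldsymbol\Delta=\mathbf x^+-\mathbf x^-$ and $\boldsymbol\Pi=\operatorname{diag}(1_S)$. This run has $\nu=0$ and $v_{ij}=(1_S(j)-1_S(i))\Delta_j$. Apply Lemma 1 with $\delta=1$ and

$$X_t=\|(\mathbf A\boldsymbol\Pi-\boldsymbol\Pi\mathbf A)\boldsymbol\Delta[t]\|^2+\phi\mu^2\|\boldsymbol\Delta[t]\|^2 .$$

The average of $X_t$ over $S$ is at most $13\phi\mu^2\|\boldsymbol\Delta[t]\|^2$. By (12), the runs separate by time $T$ with probability at most $52\phi\mu^2\mathsf C/\sigma^2$.

If this number exceeds $1/2$, then $\mathsf C\ge\sigma^2T^{1/3}/(140\mu^2)$. Otherwise the runs agree with probability at least $1/2$. The inequality $(\tilde x_i-2\phi)^2\ge2\phi^2-\tilde x_i^2$ and (12) then give $\mathsf C\ge\phi^2T-2\mathsf C$. Hence $\mathsf C\ge T^{1/3}/27$. ∎

### B. Digital Averaging Followed by PAC

We prove (b), first for one block of length $T\ge2$. Implicit constants depend only on $\sigma,R,\gamma,w$. Put $\ell=\lceil\log_2T\rceil$ and $K^2=\ell T^{1/3}$.

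All degrees are at most $1/w$. We can therefore color the agents with $O(1)$ colors so that agents with a common neighbor have different colors.

To transmit one bit each, the agents of one color set their states to $\pm K/w$ for three iterations, while all others set theirs to zero. Each receiver has at most one active neighbor. It decodes by the majority of the three signs of its aggregate observation. An error requires $|e_i|\ge K$ in at least two iterations.

Let $f_1,f_2,f_3$ be the fractions of agents with $|e_i|\ge K$ in these iterations. Each has conditional mean at most $\sigma^2/K^2$, so $\mathbb E[f_jf_k]\le\sigma^4/K^4$ for $j<k$. The fraction of receivers that err is at most $\sum_{j<k}\sqrt{f_jf_k}$, whose $L^2$ norm is at most $3\sigma^2/K^2$.

Each agent keeps an internal value $z_i\in[-1,1]$, initially $a_i$. In one *round*, every agent transmits an $\ell$-bit quantization of $z_i$, accurate to $1/T$. It then applies its row of $(\mathbf I+\mathbf W)/2$ to its own value and the decoded ones. The values stay in $[-1,1]$, and

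$$\mathbf z[r+1]=\tfrac12(\mathbf I+\mathbf W)\mathbf z[r]+\boldsymbol\beta[r],\qquad |\beta_i[r]|\le\tfrac1T+1\{i\text{ errs in round }r\}.$$

The fraction $F_r$ of agents that err in round $r$ has $L^2$ norm $O(\ell/K^2)=O(T^{-1/3})$.

Run $n=\lceil2\ell/\gamma\rceil$ rounds. Each round moves the average by at most $1/T+F_r$. It contracts $\|\mathbf P\mathbf z\|/\sqrt N$ by the factor $1-\gamma/2$ and adds at most $1/T+\sqrt{F_r}$. Since $(1-\gamma/2)^n\le1/T$, Minkowski's inequality gives

$$\mathbb E\Big(\frac{\mathbf 1^\top\mathbf z[n]}N-x^*\Big)^2=O(\ell^2T^{-2/3}),\qquad \frac{\mathbb E\|\mathbf P\mathbf z[n]\|^2}N=O(T^{-1/3}). \tag{13}$$

This phase lasts $O(\ell^2)$ iterations, each with $\psi[t]^2=O(K^2)$. It therefore costs $O(\ell^3T^{1/3})$, also if the block ends first.

For the rest of the block, run PAC from $\mathbf z[n]$ with $h=2/\gamma+T^{2/3}$. By (5) and (13), this phase costs $O(\ell^2T^{1/3})$.

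Finally, from time $1$ run successive blocks of lengths $2,4,8,\dots$, restarting each from the stored $a_i$. Summing their costs proves (b). ∎

*Remark 2.* This protocol signals in bursts. Its guarantee concerns the cumulative error, not pointwise convergence.

## VI. EXAMPLES

The constants of Theorems 1 and 2 coincide whenever $D(\mathbf W_n)\to\infty$ and the gap and the gain have the same positive limit. We use the weights of [1], namely $1/(1+\text{maximum degree})$ on every link.

*Dense random graphs.* Take an Erdős–Rényi graph with fixed link probability $p$. With probability tending to one, all degrees are $(1+o(1))pN$, and all adjacency eigenvalues except the largest are $O(\sqrt N)$ [19]. Then $\gamma(\mathbf W)\to1$, $\mu(\mathbf W)\to1$ and $D(\mathbf W)\sim pN$. The optimal size-independent constant for $\mathsf M[t]$ is $\sqrt2\,\sigma R$, and AAC approaches it.

*Sparse expanders.* A $k$-regular Ramanujan graph has $D=k$, $\mu=k/(k+1)$ and $\gamma\ge(k-2\sqrt{k-1})/(k+1)$. The same conclusion holds as $k\to\infty$, however slowly $k$ grows relative to $N$.

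*Regular graphs in general.* Take any family of regular graphs with unbounded size and gaps bounded away from zero, and consider $\sup_{\mathbf W}\inf_{\text{protocols}}\mathsf C[T]$ as $T\to\infty$. If the degrees are unbounded, Theorems 1 and 2(b) show that it has order $\sqrt T$. If they are bounded, Theorem 3 places it between constant multiples of $T^{1/3}$ and $T^{1/3}\log^3T$. By Remark 1, AAC with (3) is order-optimal on the family if and only if the degrees are unbounded.

## VII. CONCLUSIONS

Under worst-case martingale disturbances, the slowdown of anchoring is unavoidable in networks of large degree. On complete networks and the expanders of Section VI, no protocol that communicates through its states improves even the leading constant of its size-independent guarantee. On large, well-connected networks of bounded degree, coding lowers the cumulative error from order $\sqrt T$ to order $T^{1/3}$, which is optimal up to logarithms.

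We have not determined the exact constant when the gap and the gain differ, or whether the logarithms in Theorem 3 are needed. The lower bounds also do not address independent link noise, or the limiting rate on a fixed network.
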